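\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{Discrete Adaptive Control Allocation with Logarithmic Transient Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive control allocator makes errors while it adjusts to a loss of actuator effectiveness. This paper determines the size of that transient for unconstrained actuators with unknown constant effectiveness. The transient cost is the squared additive constant in an $\mathcal L_2$ bound, with prescribed gain $\gamma$, from measurement noise to allocation error, for commands of norm at most one. Fix the control input matrix, and suppose that the normalized determinant of the effective input gain is at least $\delta$. For fixed $\gamma>1$, the least worst-case cost over all causal deterministic allocators is $\log_\gamma(1/\delta)+O(\ln\ln(1/\delta))$ as $\delta\to0$. It is of order $1/\delta$ for $\gamma=1$ and infinite for $\gamma<1$. The logarithmic rate is attained by a rank-one update law that uses a predictor of the input gain. The law needs no persistency of excitation and tolerates total actuator failures that preserve rank. With a stabilizing state feedback, bounded references and square summable noise, it keeps the closed loop bounded without saturating the total control signal.
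\end{abstract}

\section{Introduction}
Redundant actuators allow aircraft, ships and road vehicles to remain controllable after a fault. In such systems a controller requests forces and moments, and a control allocator converts the request into actuator commands. Allocators based on generalized inverses, on optimization and on auxiliary dynamics are surveyed in \cite{JohFos13}.

When actuator effectiveness is unknown, the allocator can be coupled with an estimator \cite{CasGar10}, or it can be adapted directly \cite{TohYil20}. For sampled-data systems, Tohidi and Yildiz \cite{TohYil21} introduced a normalized gradient law. Their main theorem states that the allocator signals are bounded and that a filtered allocation error tends to zero. It assumes exact measurements, positive effectiveness of every actuator and a bounded total control signal, and it states no transient bound. The transient can be long: if the effectiveness drops to a small value $t$, the error energy of that law can be of order $1/t$, and the state of an unstable plant can become exponentially large in $1/t$ (see Section \ref{sec:ex}).

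Quantitative guarantees exist for related problems. Shahab and Miller \cite{ShaMil21} obtain finite noise gain in model reference adaptive control, with constants that depend on a known parameter set. Ho et al.\ \cite{Ho21} bound the number of mistakes made under model uncertainty. Rantzer \cite{Ran20,Ran25} studies minimax adaptive control with an $\mathcal L_2$ gain criterion. Boveiri and Mohajerin Esfahani \cite{Bov26} obtain transient bounds that are logarithmic in the dimension, for structured parameters and a known control channel. These works do not identify the best possible transient as the input gain approaches singularity.

In this paper, the conclusions of \cite[Theorem 2]{TohYil21} are obtained with a new update law that admits measurement noise and failed actuators. Its transient cost is logarithmic in the inverse effectiveness, and its normalized error bound holds for unbounded commands as well. A lower bound shows that the leading term, including its constant, is minimax optimal over faults with a given determinant bound. We know of no earlier sharp result of this kind. Throughout, the effectiveness is constant, allocators are deterministic, and actuator limits are not modeled.

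Unlike the law in \cite{TohYil21}, the proposed law carries a predictor of the input gain, although this predictor need not converge. For exact measurements and positive effectiveness, we also give a direct law with no predictor, whose error energy is bounded by a squared logarithm.

Several ingredients are classical. Rank-one secant updates are due to Broyden \cite{Bro65} and were combined with trust regions by Powell \cite{Pow70}. Space dilation is due to Shor \cite{Sho85}. The dissipation inequality for a gradient step comes from \cite{Has96}, and counting steps by comparing a determinant with a trace is standard in online learning \cite{Abb11}. The direct law combines multiplicative updates \cite{Kiv97,Ces07} with the effectiveness-weighted Lyapunov function idea of \cite{TohYil20,TohYil21}.

Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the problem. Section \ref{sec:alloc} develops the allocators, and Section \ref{sec:low} proves the lower bounds. Section \ref{sec:ctrl} closes the loop, Section \ref{sec:ex} gives two analytical comparisons, and Section \ref{sec:sum} concludes.

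\section{NOTATIONS}\label{sec:not}
The Euclidean norm and its induced matrix norm are written $|\cdot|$, and the Frobenius norm is written $|\cdot|_F$. For a signal $x$,
\[
\|x\|_N=\Big(\sum_{k=0}^{N-1}|x(k)|^2\Big)^{1/2},\qquad \|x\|=\sup_N\|x\|_N,
\]
with $\|x\|_0=0$. We write $x\in\mathcal L_2$ if $\|x\|<\infty$. A square matrix is stable if its eigenvalues lie in the open unit disc. For $B\in\mathbb R^{r\times m}$ of rank $r$, the columns are $b_1,\dots,b_m$, and $B^\dagger=B^T(BB^T)^{-1}$. For a set $J$ of $r$ column indices, $B_J$ is the corresponding square submatrix. The letter $C$ denotes positive constants whose value may change between occurrences.

\section{PROBLEM STATEMENT}\label{sec:prob}
As in \cite{TohYil21}, the plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+B_vB\Lambda u(k),
\end{equation}
where $B\in\mathbb R^{r\times m}$ is known and has rank $r$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ is constant and unknown.

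\begin{assumption}\label{as:1}
Every $\lambda_i$ belongs to $[0,1]$, and $\mathrm{rank}(B\Lambda)=r$.
\end{assumption}

The rank condition is necessary for every command to be realizable. We measure the remaining control authority by
\begin{equation}\label{eq:Delta}
\Delta(\Lambda)=\frac{\det(B\Lambda B^T)}{\det(BB^T)}=\sum_Jp_J\prod_{i\in J}\lambda_i,
\qquad p_J=\frac{\det(B_J)^2}{\det(BB^T)}.
\end{equation}
The second equality is the Cauchy--Binet formula, which also gives $\sum_Jp_J=1$. Under Assumption \ref{as:1}, $0<\Delta(\Lambda)\le1$. For $\gamma>1$ we put $L(\Lambda)=\log_\gamma(1/\Delta(\Lambda))$.

Let $v(k)\in\mathbb R^r$ be the total control signal and $d(k)$ the measurement noise. The measurement and the allocation error are
\[
y(k)=B\Lambda u(k)+d(k),\qquad \eta(k)=v(k)-B\Lambda u(k).
\]
The error $e$ studied in \cite{TohYil21}, where $d=0$, is a filtered version of $y-v$:
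\begin{equation}\label{eq:e}
e(k+1)=A_me(k)-\eta(k)+d(k),
\end{equation}
with $A_m$ stable. Both the open loop and the closed loop reference models of that paper lead to this form.

An \emph{allocator} is any deterministic rule that computes $u(k)$ from $v(0),\dots,v(k)$ and $y(0),\dots,y(k-1)$. Given $\gamma>0$, its \emph{bias} $\beta(\Lambda)\in[0,\infty]$ is the least number such that
\begin{equation}\label{eq:gain}
\|\eta\|_N\le\gamma\|d\|_N+\beta(\Lambda)
\end{equation}
for all $N$, all $d$, and all $v$ with $\sup_k|v(k)|\le1$. The \emph{transient cost} is $\beta(\Lambda)^2$. In particular, it bounds the error energy when $d=0$. The problem is to make this cost small without knowing $\Lambda$.

\begin{rem}
The errors $\eta(0),\dots,\eta(N)$ do not depend on $d(N)$, which can therefore be replaced by zero. Thus (\ref{eq:gain}) implies
\begin{equation}\label{eq:causal}
\|\eta\|_{N+1}\le\gamma\|d\|_N+\beta(\Lambda).
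\end{equation}
\end{rem}

\section{DISCRETE ADAPTIVE CONTROL ALLOCATION}\label{sec:alloc}
Choose $\gamma>1$ and $\bar v>0$, and let $\sigma(k)=\max\{\bar v,|v(k)|\}$. The allocator stores a parameter matrix $\theta(k)\in\mathbb R^{r\times m}$ and a predictor $P(k)\in\mathbb R^{r\times r}$. It applies
\begin{equation}\label{eq:u}
u(k)=\theta^T(k)w(k),
\end{equation}
where $w(k)$ is selected as follows.

\smallskip\noindent
(i) If $P(k)w=v(k)$ has a solution with $|w|\le\sigma(k)$, the sample is called \emph{regular}, and $w(k)$ is the solution of least norm.

\smallskip\noindent
(ii) Otherwise the sample is called \emph{limited}. If $P(k)$ is invertible, $w(k)$ is $P^{-1}(k)v(k)$ scaled down to length $\sigma(k)$. If $P(k)$ is singular, $w(k)$ is a null vector of $P(k)$ of length $\sigma(k)$, chosen by any fixed rule.

\smallskip\noindent
At a limited sample, $Pw$ lies on the segment from $0$ to $v$. Hence
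\begin{equation}\label{eq:lim}
|w|=\sigma,\qquad |Pw|\le\sigma,\qquad |v-Pw|\le\sigma.
\end{equation}

Let $n(k)$ be the number of limited samples before time $k$, and define the increasing sequence
\[
\gamma_j=\gamma^{1-r/(j+2r)},\qquad j=0,1,\dots.
\]
Set $g(k)=1$ at regular samples and $g(k)=\gamma_{n(k)}$ at limited samples. The update law is
\begin{equation}\label{eq:law}
\begin{aligned}
T(k)&=I_r+(g(k)-1)\frac{w(k)w^T(k)}{\sigma^2(k)},\\
\theta(k+1)&=T(k)\theta(k),\\
P(k+1)&=\Big(P(k)+\frac{(y(k)-P(k)w(k))w^T(k)}{\sigma^2(k)}\Big)T(k).
\end{aligned}
\end{equation}
At a limited sample, the gradient step makes the predictor exact along $w(k)$, up to the current noise. Dilating that direction then amplifies only the noise, while the determinant of the input gain is multiplied by $g(k)$.

For the analysis, define
\[
X(k)=B\Lambda\theta^T(k),\qquad q(k)=(X(k)-P(k))w(k),
\]
so that $X(k+1)=X(k)T(k)$. The bounds use the constants
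\begin{gather*}
c=\frac{\gamma}{\gamma-1},\qquad \rho=|X(0)-P(0)|_F,\qquad \kappa=\sqrt r+|X(0)|_F+\rho,\\
\ell=\max\Big\{0,\log_\gamma\frac1{|\det X(0)|}\Big\},\qquad
\bar n=\ell+7cr\ln\frac{8c\kappa+\sqrt\ell}{\sqrt r}.
\end{gather*}
Note that $c$ is at least as large as each of $1$, $1/(\gamma-1)$ and $1/\ln\gamma$.

\begin{thm}\label{thm:pred}
Consider the allocator (\ref{eq:u}), (\ref{eq:law}). For all $v$, $d$ and $N$,
\begin{equation}\label{eq:pred}
|X(N)-P(N)|_F^2+\|q/\sigma\|_N^2\le\rho^2+\sum_{k=0}^{N-1}g^2(k)\frac{|d(k)|^2}{\sigma^2(k)}.
\end{equation}
\end{thm}

\begin{proof}
Let $V(k)=|X(k)-P(k)|_F^2$. Since $y-Pw=q+d$, we have $V(k+1)=|ZT|_F^2$, where
\[
Z=X-P-(q+d)w^T/\sigma^2
\]
and all quantities on the right are evaluated at time $k$. Using $|w|\le\sigma$,
\[
|Z|_F^2\le V(k)+\frac{-2(q+d)^Tq+|q+d|^2}{\sigma^2}=V(k)+\frac{|d|^2-|q|^2}{\sigma^2}.
\]
At a regular sample, $T=I_r$. At a limited sample, $|w|=\sigma$ gives $Zw=-d$ and $T^2=I_r+(g^2-1)ww^T/\sigma^2$. In both cases,
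\[
V(k+1)=|Z|_F^2+(g^2-1)\frac{|d|^2}{\sigma^2}\le V(k)+\frac{g^2|d|^2-|q|^2}{\sigma^2}.
\]
Summation over $k$ proves (\ref{eq:pred}).
\end{proof}

\begin{thm}\label{thm:main}
Consider the allocator (\ref{eq:u}), (\ref{eq:law}) with $\gamma>1$, and suppose that $X(0)$ is invertible. For all $v$, $d$ and $N$,
\begin{equation}\label{eq:main}
\|\eta/\sigma\|_N\le\gamma\|d/\sigma\|_N+\rho+\sqrt{\bar n}.
\end{equation}
In addition, the following statements hold.

\noindent(i) If $d/\sigma\in\mathcal L_2$, then only finitely many samples are limited, $\theta$ is eventually constant, and $P$ is bounded. If $d=0$, at most $\bar n$ samples are limited.

\noindent(ii) If $v$ is bounded and $d\in\mathcal L_2$, then all allocator signals are bounded and $\eta,e\in\mathcal L_2$. In particular, $\eta(k)\to0$ and $e(k)\to0$.

\noindent(iii) If $d/\sigma$ is bounded, then $\|\eta/\sigma\|_N\le\|d/\sigma\|_N+O(\sqrt{\ln N})$ as $N\to\infty$.
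\end{thm}

\begin{proof}
Fix $N$, and write $n=n(N)$ and $D=\|d/\sigma\|_N$. Since $g(k)\le\gamma_n$ for $k<N$, Theorem \ref{thm:pred} gives $\|q/\sigma\|_N\le\gamma_nD+\rho$. Moreover $\eta=(v-Pw)-q$, and $v-Pw$ vanishes at regular samples. Using (\ref{eq:lim}),
\begin{equation}\label{eq:split}
\|\eta/\sigma\|_N\le\sqrt n+\|q/\sigma\|_N\le\sqrt n+\gamma_nD+\rho.
\end{equation}

We bound $n$ by comparing the norm and the determinant of $X(N)$. A regular sample leaves $X$ unchanged. A limited sample increases $|X|_F^2$ by $(g^2-1)|Xw|^2/\sigma^2$, and $|Xw|\le\sigma+|q|$ by (\ref{eq:lim}). Therefore
\[
|X(N)|_F^2\le|X(0)|_F^2+\gamma^2(\sqrt n+\gamma D+\rho)^2,
\]
which implies
\begin{equation}\label{eq:trace}
|X(N)|_F\le\gamma^2(\kappa+\sqrt n+D).
\end{equation}
Next, $\det T(k)=g(k)$ and $1/(j+2r)\le\int_j^{j+1}dt/(t+r)$. Hence
\begin{equation}\label{eq:det}
\log_\gamma|\det X(N)|\ge-\ell+\sum_{j=0}^{n-1}\Big(1-\frac r{j+2r}\Big)\ge-\ell+n-r\ln\Big(1+\frac nr\Big).
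\end{equation}
The arithmetic--geometric mean inequality for the squared singular values gives $|\det X|\le(|X|_F/\sqrt r)^r$. Combining it with (\ref{eq:trace}) and (\ref{eq:det}),
\begin{equation}\label{eq:count}
n\le\ell+r\ln\Big(1+\frac nr\Big)+2r+cr\ln\frac{\kappa+\sqrt n+D}{\sqrt r}.
\end{equation}

If $\sqrt n\le(\gamma-\gamma_n)D$, then (\ref{eq:main}) follows at once from (\ref{eq:split}). Suppose instead that $\sqrt n>(\gamma-\gamma_n)D$. Convexity gives $\gamma^{1-t}\le(1-t)\gamma+t$ for $t\in[0,1]$, so $\gamma-\gamma_n\ge r/(c(n+2r))$. Put $s=\sqrt{n/r}$ and $h=c\kappa/\sqrt r\ge c$. Then $D/\sqrt r\le cs(s^2+2)$, and consequently
\[
\frac{\kappa+\sqrt n+D}{\sqrt r}\le h(1+s)^3.
\]
Substituting this in (\ref{eq:count}), and using $\ln(1+s^2)\le2\ln(1+s)$, we obtain
\begin{equation}\label{eq:s}
s^2\le\ell/r+2+c\ln h+5c\ln(1+s).
\end{equation}
In particular $s^2\le\ell/r+3h^2+5hs$, so $s\le\sqrt{\ell/r}+7h$. Let $R=8h+\sqrt{\ell/r}$. Then $1+s\le R$, $h\le R$ and $2\le c\ln R$. Returning to (\ref{eq:s}) gives $s^2\le\ell/r+7c\ln R$, that is, $n\le\bar n$. Together with (\ref{eq:split}), this proves (\ref{eq:main}).

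If $D$ is bounded uniformly in $N$, then so is $n$, by (\ref{eq:count}). Thus $\theta$ and $X$ are eventually constant, and $P$ is bounded by (\ref{eq:pred}). If $d=0$, the two cases above give $n=0$ and $n\le\bar n$, respectively. This proves (i).

Under the hypotheses of (ii), $\sigma$ is bounded above and away from zero. Hence (i) applies, $w$, $u$ and $y$ are bounded, and $\eta\in\mathcal L_2$ by (\ref{eq:main}). The stable system (\ref{eq:e}) then gives $e\in\mathcal L_2$.

Under the hypothesis of (iii), $D=O(\sqrt N)$. Since $n\le N$, (\ref{eq:count}) gives $n=O(\ln N)$. Only limited samples have $g\ne1$, so (\ref{eq:pred}) gives $\|q/\sigma\|_N^2\le D^2+O(\ln N)$. The first inequality in (\ref{eq:split}) completes the proof.
\end{proof}

An initialization that needs no information about $\Lambda$ is
\begin{equation}\label{eq:init}
\theta^T(0)=aB^\dagger,\qquad P(0)=aI_r,\qquad 0<a\le1.
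\end{equation}
Under Assumption \ref{as:1}, $X(0)=aB\Lambda B^\dagger$ is invertible, and
\begin{equation}\label{eq:const}
\ell=L(\Lambda)+r\log_\gamma(1/a),\qquad \rho\le a\sqrt r\,|B||B^\dagger|,\qquad \kappa\le\sqrt r\,(1+2|B||B^\dagger|).
\end{equation}
Taking $a=1$ in (\ref{eq:main}) therefore gives
\begin{equation}\label{eq:simple}
\|\eta/\sigma\|_N\le\gamma\|d/\sigma\|_N+\sqrt{L(\Lambda)}+C,
\end{equation}
where $C$ depends only on $B$ and $\gamma$. With $\bar v=1$, this single allocator has $\beta(\Lambda)\le\sqrt{L(\Lambda)}+C$ for every $\Lambda$ satisfying Assumption \ref{as:1}.

\begin{rem}
With (\ref{eq:init}), $u$ stays in the range of $B^T$, so $u=B^T(B\Lambda B^T)^{-1}(v-\eta)$. The actuator commands thus approach a weighted pseudo-inverse allocation whenever $\eta\to0$. If $a=1$, the allocator state does not change while $\Lambda=I_m$ and $d=0$. Hence (\ref{eq:simple}) also covers a single fault at an unknown time that follows healthy, noise-free operation.
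\end{rem}

\begin{rem}
Theorems \ref{thm:pred} and \ref{thm:main} do not use the diagonal form or the signs of $\Lambda$. They also apply to reversed or cross-coupled actuators, provided that $B\Lambda\theta^T(0)$ is invertible.
\end{rem}

When $d=0$, the predictor can be removed at the price of a second logarithmic factor in the energy bound. For $p_J>0$, let $R^J$ be the right inverse of $B$ whose rows outside $J$ vanish. Put $M=\max_J\sum_{i,j}|R^J_{ij}|$ and $\omega=1/(2M|B|^2)$. Starting from matrices $U^\pm(0)\in\mathbb R^{m\times r}$ with all entries at least one, use
\begin{equation}\label{eq:direct}
u=(U^+-U^-)v,\qquad \phi=\frac{\eta}{\max\{\sigma,|\eta|\}},\qquad
U^\pm_{ij}(k+1)=U^\pm_{ij}(k)\Big(1\pm\omega\,b_i^T\phi(k)\frac{v_j(k)}{\sigma(k)}\Big).
\end{equation}

\begin{thm}\label{thm:direct}
Consider the allocator (\ref{eq:direct}), with $d=0$ and every $\lambda_i\in(0,1]$. For every $v$, the matrices $U^\pm$ are bounded and
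\[
\|\eta/\sigma\|^2\le C\big(1+\ln(1/\Delta(\Lambda))\big)^2,
\]
where $C$ depends only on $B$ and $U^\pm(0)$. If $v$ is bounded, then $u$ is bounded and $\eta,e\in\mathcal L_2$.
\end{thm}

\begin{proof}
Since $M|B|\ge1$, the factors in (\ref{eq:direct}) lie in $[1/2,3/2]$, and all entries remain positive. By (\ref{eq:Delta}), some $J$ with $p_J>0$ has $\prod_{i\in J}\lambda_i\ge\Delta$. Hence $\lambda_i\ge\Delta$ for $i\in J$. Define
\[
S=\sum_{i,j}\lambda_i(U^+_{ij}+U^-_{ij}),\qquad
F=\sum_{R^J_{ij}\ne0}|R^J_{ij}|\ln\big(\lambda_iU_{ij}^{\,\mathrm{sign}(R^J_{ij})}\big).
\]
Using $BR^J=I_r$ and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
\begin{align*}
S(k+1)-S(k)&=\omega\phi^T(v-\eta)/\sigma,\\
F(k+1)-F(k)&\ge\omega\phi^Tv/\sigma-\omega^2M|B|^2|\phi|^2.
\end{align*}
Let $\nu=|\eta|/\sigma$. Then $|\phi|^2\le\phi^T\eta/\sigma=\min\{\nu,\nu^2\}$, so $S-F$ decreases by at least $(\omega/2)\min\{\nu,\nu^2\}$ at each sample. Also $F\le M\ln(1+S)$ and $F(0)\ge-M\ln(1/\Delta)$. Therefore
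\[
S(N)-M\ln(1+S(N))+\frac\omega2\sum_{k<N}\min\{\nu(k),\nu^2(k)\}\le S(0)+M\ln(1/\Delta).
\]
This bounds $S$, and hence $U^\pm$. It also bounds the sum by $H=C(1+\ln(1/\Delta))$. Separating the samples with $\nu\le1$ from the others gives $\|\nu\|^2\le H+H^2$. The last assertion follows from the boundedness of $\sigma$ and from (\ref{eq:e}).
\end{proof}

\section{PERFORMANCE LIMITS}\label{sec:low}
Define the minimax bias
\[
\beta^*(\gamma,\delta)=\inf_{\text{allocators}}\ \sup\{\beta(\Lambda):\Lambda\text{ satisfies Assumption \ref{as:1}},\ \Delta(\Lambda)\ge\delta\}.
\]
The competing allocators may know $B$, $\gamma$ and $\delta$. They may also identify $\Lambda$ and inject arbitrary probing signals.

\begin{thm}\label{thm:minimax}
Fix $B$ of rank $r$ and $\gamma>0$. As $\delta\to0$, the following statements hold, with constants depending only on $B$ and $\gamma$.

\noindent(i) If $\gamma>1$, then $\beta^*(\gamma,\delta)^2=\log_\gamma(1/\delta)+O(\ln\ln(1/\delta))$.

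\noindent(ii) If $\gamma=1$, then $\beta^*(\gamma,\delta)^2$ lies between two positive multiples of $1/\delta$.

\noindent(iii) If $\gamma<1$, then $\beta^*(\gamma,\delta)=\infty$.

\noindent The same statements hold if every $\lambda_i$ is required to be positive.
\end{thm}

\begin{proof}
We first derive one lower bound for all three cases. Fix $J$ with $p_J>0$. Let $\mathcal H$ be the hyperplane spanned by $r-1$ columns of $B_J$, with $\mathcal H=\{0\}$ if $r=1$, and let $\zeta$ be a unit normal to it. Take $\delta$ small enough that $t=\delta/p_J\le1/2$. Let $\Lambda_t$ have entry $1$ when $b_i\in\mathcal H$, and entry $t$ otherwise. By (\ref{eq:Delta}), $\Delta(\Lambda_t)\ge\delta$.

Consider an allocator for which $\bar\beta=\max\{\beta(I_m),\beta(\Lambda_t)\}$ is finite. Run it on $\Lambda_t$ with $v\equiv\zeta$ and no noise. Let $\eta$ be the error, and let $f=\sum_{b_i\notin\mathcal H}b_iu_i$. The healthy plant $I_m$ with noise $d=-(1-t)f$ produces the same measurements, and hence the same inputs. Its error is $\eta+d$. By (\ref{eq:causal}),
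\[
\|d\|_{N+1}\le\|\eta+d\|_{N+1}+\|\eta\|_{N+1}\le\gamma\|d\|_N+2\bar\beta.
\]
Thus $\|d\|_N\le2\bar\beta\sum_{j<N}\gamma^j$. Since $\zeta^T\eta=1-t\zeta^Tf$ and $|f|\le2|d|$, we also have $\bar\beta\ge\|\eta\|_N\ge\sqrt N-2t\|d\|_N$. Consequently,
\begin{equation}\label{eq:lower}
\bar\beta\ge\frac{\sqrt N}{1+4t\sum_{j=0}^{N-1}\gamma^j}\qquad\text{for every }N.
\end{equation}
Both matrices used here have positive diagonal entries. Letting $N\to\infty$ proves (iii).

For (i), put $L=\log_\gamma(1/\delta)$ and $\tau=\log_\gamma(1/t)=L-O(1)$. With $N=\lfloor\tau-\log_\gamma\tau\rfloor$, the denominator in (\ref{eq:lower}) is at most $1+4/((\gamma-1)\tau)$. Hence
\[
\bar\beta^2\ge L-\log_\gamma L-O(1).
\]
For the upper bound, apply Theorem \ref{thm:main} with $\bar v=1$ and with $a=1/L$ in (\ref{eq:init}). By (\ref{eq:const}), $\rho=O(1/L)$ and $\bar n\le L+O(\ln L)$, uniformly over the class. Therefore $\beta(\Lambda)^2\le(\rho+\sqrt{\bar n})^2\le L+O(\ln L)$.

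For (ii), taking $N=\lceil1/t\rceil$ in (\ref{eq:lower}) gives $\bar\beta^2\ge1/(49t)$. The upper bound comes from the law of \cite{TohYil21} with a constant normalization:
\[
u=\theta_v^Tv,\qquad \theta_v(k+1)=\theta_v(k)+v(v-y)^TB/|B|^2,\qquad\theta_v(0)=0.
\]
Let $\tilde\theta_v=\theta_v-(B\Lambda B^T)^{-1}B$ and $V=|B|^2\mathrm{tr}(\tilde\theta_v\Lambda\tilde\theta_v^T)$. Since $\eta=-B\Lambda\tilde\theta_v^Tv$, $v-y=\eta-d$ and $|v|\le1$,
\[
V(k+1)-V(k)\le-2(\eta-d)^T\eta+|\eta-d|^2=|d|^2-|\eta|^2.
\]
Hence $\beta(\Lambda)^2\le V(0)=|B|^2\mathrm{tr}((B\Lambda B^T)^{-1})$. The eigenvalues of $B\Lambda B^T$ are at most $|B|^2$, and their product is at least $\delta\det(BB^T)$. It follows that $V(0)\le C/\delta$.
\end{proof}

The fault $\Lambda_t$ weakens only one direction. The next theorem concerns faults that weaken several directions. It shows that their costs add up for any allocator that matches (\ref{eq:simple}). Reorder the actuators so that $b_1,\dots,b_r$ are independent, and write $\Lambda_\mu=\mathrm{diag}(\mu_1,\dots,\mu_r,0,\dots,0)$.

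\begin{thm}\label{thm:point}
Fix $B$ and $\gamma>1$. Consider an allocator such that, for some constant $C$, $\beta(\Lambda_\mu)\le\sqrt{L(\Lambda_\mu)}+C$ for all $\mu\in(0,1]^r$. Then $\beta(\Lambda_\mu)^2/L(\Lambda_\mu)\to1$ along every sequence with $L(\Lambda_\mu)\to\infty$.
\end{thm}

\begin{proof}
Only the lower bound requires proof. Write $L=L(\Lambda_\mu)$, with asymptotic notation taken along the sequence. Define
\[
N_j=\max\{0,\lfloor\log_\gamma(1/\mu_j)-\sqrt L\rfloor\},\qquad K_j=N_1+\dots+N_j,\qquad K_0=0.
\]
By passing to subsequences, we may assume that each $N_j$ is either always zero or always positive. For $0\le j\le r$, let $\Lambda^j$ be obtained from $\Lambda_\mu$ by replacing $\mu_{j+1},\dots,\mu_r$ with $1$. By (\ref{eq:Delta}) and the hypothesis,
\[
K_r=L+O(\sqrt L),\qquad \beta(\Lambda^j)\le\sqrt{K_j}+o(\sqrt L).
\]

Let $\zeta_j$ be a unit vector orthogonal to all $b_i$ with $i\le r$ and $i\ne j$. Phase $j$ consists of the samples $K_{j-1}\le k<K_j$. During that phase, supply the allocator with $v=\zeta_j$ and $y=B\Lambda^ju$. For each $j$, the whole resulting run is also a run on the constant plant $\Lambda^j$, with noise $d^j=y-B\Lambda^ju$ and error $v-y+d^j$.

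In phase $j$ we have $d^j=0$. In a phase $p<j$ we have $d^j=\sum_{p<i\le j}(1-\mu_i)b_iu_i$, and each $u_i$ in this sum is a coordinate of $y$ in the basis $b_1,\dots,b_r$. Hence
\begin{equation}\label{eq:fake}
\|d^j\|_{K_j}\le C\|y\|_{K_{j-1}},\qquad 1\le j\le r.
\end{equation}

We prove by induction that $\|y\|_{K_j}=o(\sqrt L)$. This holds for $j=0$. Suppose that it holds for $j-1$ and that $N_j>0$, the other case being trivial. By (\ref{eq:gain}) and (\ref{eq:fake}),
\begin{equation}\label{eq:vy}
\|v-y\|_{K_j}\le(1+\gamma)\|d^j\|_{K_j}+\beta(\Lambda^j)\le\sqrt{K_j}+o(\sqrt L).
\end{equation}
For $K_{j-1}\le N<K_j$, applying (\ref{eq:causal}) to $\Lambda^{j-1}$ gives
\[
\|d^{j-1}\|_{N+1}\le\gamma\|d^{j-1}\|_N+\beta(\Lambda^{j-1})+\|v-y\|_{K_j}
\le\gamma\|d^{j-1}\|_N+O(\sqrt L).
\]
The starting value $\|d^{j-1}\|_{K_{j-1}}$ is zero if $j=1$, and is $o(\sqrt L)$ otherwise, by (\ref{eq:fake}). Thus $\|d^{j-1}\|_{K_j}=O(\gamma^{N_j}\sqrt L)$.

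In phase $j$, we have $d^{j-1}=-(1-\mu_j)b_ju_j$ and $v^Ty=\mu_j\zeta_j^Tb_ju_j$. Since $\mu_j\gamma^{N_j}\le\gamma^{-\sqrt L}$, the Cauchy--Schwarz inequality bounds the sum of $|v^Ty|$ over this phase by $O(L\gamma^{-\sqrt L})$. The sum over the earlier phases is at most $\sqrt{K_{j-1}}\,\|y\|_{K_{j-1}}=o(L)$. Using (\ref{eq:vy}),
\[
\|y\|_{K_j}^2=\|v-y\|_{K_j}^2-K_j+2\sum_{k<K_j}v^T(k)y(k)\le o(L).
\]
This completes the induction. Finally, $\Lambda^r=\Lambda_\mu$, so (\ref{eq:gain}) and (\ref{eq:fake}) give
\[
\beta(\Lambda_\mu)\ge\|v\|_{K_r}-\|y\|_{K_r}-(1+\gamma)\|d^r\|_{K_r}=(1-o(1))\sqrt L.\qedhere
\]
\end{proof}

\begin{rem}
Taking $\mu_1=\dots=\mu_r\to0$ shows that, for $r\ge2$, no allocator satisfies (\ref{eq:simple}) with the determinant of $B\Lambda B^\dagger$ replaced by its smallest eigenvalue. We do not claim that the leading constant is optimal for every individual fault, or for the different uncertainty class $\min_i\lambda_i\ge\delta$.
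\end{rem}

\section{CONTROLLER DESIGN}\label{sec:ctrl}
Augmenting (\ref{eq:plant}) with the integral of the tracking error gives a system of the form
\begin{equation}\label{eq:loop}
z(k+1)=\bar Az(k)+\bar BB\Lambda u(k)+E\,\mathit{ref}(k),\qquad v(k)=-Kz(k),
\end{equation}
where $\mathit{ref}$ is the reference input. Any $K$ for which $A_c=\bar A-\bar BK$ is stable may be used, such as a stabilizing LQR gain as in \cite{TohYil21}. Let $z^\circ$ be the trajectory obtained from the same initial state under exact allocation, $B\Lambda u=v$. Theorem \ref{thm:main} holds for every sequence $v$, so it also applies to a sequence generated by feedback.

\begin{thm}\label{thm:loop}
Consider (\ref{eq:loop}) with $A_c$ stable, under Assumption \ref{as:1}. Use the allocator (\ref{eq:u}), (\ref{eq:law}), (\ref{eq:init}) with $\gamma>1$ and $a=1$. If $\mathit{ref}$ is bounded and $d\in\mathcal L_2$, then for every $z(0)$ all signals are bounded, and $\eta$, $e$ and $z-z^\circ$ belong to $\mathcal L_2$. Furthermore,
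\begin{equation}\label{eq:peak}
\sup_k|z(k)|\le C\,\Delta(\Lambda)^{-C}\exp\big(C\|d\|^2/\bar v^2\big)\Big(|z(0)|+\bar v+\sup_k|\mathit{ref}(k)|\Big),
\end{equation}
where $C$ depends only on $\bar A$, $\bar B$, $E$, $K$, $B$ and $\gamma$.
\end{thm}

\begin{proof}
The closed loop is $z(k+1)=A_cz(k)-\bar B\eta(k)+E\,\mathit{ref}(k)$. Choose a norm $|\cdot|_*$ and $\alpha\in(0,1)$ such that $|A_cz|_*\le\alpha|z|_*$. Put $\nu=|\eta|/\sigma$ and $W=|z|_*+\bar v$. Since $\sigma\le\bar v+|K||z|$, there is a constant $b$ such that
\[
W(k+1)\le(\alpha+b\nu(k))W(k)+\bar v+b|\mathit{ref}(k)|.
\]
Let $\bar\alpha=(1+\alpha)/2$. By Young's inequality and $\bar\alpha\ge1/2$,
\[
\alpha+b\nu\le\bar\alpha+\frac{b^2\nu^2}{2(1-\alpha)}\le\bar\alpha\exp\Big(\frac{b^2\nu^2}{1-\alpha}\Big).
\]
Iterating the inequality for $W$ yields
\[
W(k)\le\exp\Big(\frac{b^2\|\nu\|^2}{1-\alpha}\Big)\Big(W(0)+\frac{\bar v+b\sup_j|\mathit{ref}(j)|}{1-\bar\alpha}\Big).
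\]
By (\ref{eq:simple}), $\|\nu\|^2\le3\gamma^2\|d\|^2/\bar v^2+3L(\Lambda)+C$, which proves (\ref{eq:peak}). Thus $v$ is bounded, and Theorem \ref{thm:main}(ii) applies. Finally, $z-z^\circ$ is the response of a stable system to $-\bar B\eta\in\mathcal L_2$.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
The law of \cite{TohYil21} is
\begin{equation}\label{eq:old}
u=\theta_v^Tv,\qquad \theta_v(k+1)=\theta_v(k)+\frac{\Gamma v\eta^TB}{1+\bar\lambda\,v^T\Gamma v},\qquad\Gamma=\Gamma^T>0,
\end{equation}
with $\bar\lambda=\lambda_{\max}(B\Lambda B^T)$. Since this number is unknown, we use its largest possible value, $\bar\lambda=|B|^2$. In both examples, $d=0$, $\theta_v^T(0)=B^\dagger$ and $\Lambda=tI_m$ with $0<t<1$.

\subsection{Allocation error}
Let $v$ be a constant unit vector. Under (\ref{eq:old}), $|\eta(0)|=1-t$ and
\[
\eta(k+1)=\Big(I_r-\frac{t\,v^T\Gamma v}{1+\bar\lambda\,v^T\Gamma v}BB^T\Big)\eta(k).
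\]
Hence $|\eta(k)|\ge(1-t)^{k+1}$, and $\|\eta\|^2\ge(1-t)^2/(2t)$ for every $\Gamma$. If the exact value of $\bar\lambda$ is used, the same recursion still gives energy at least of order $1/t$ for each fixed $\Gamma$. In comparison, (\ref{eq:simple}) with $\bar v=1$ gives $\|\eta\|^2\le(1+o(1))\,r\log_\gamma(1/t)$ as $t\to0$, and the direct law (\ref{eq:direct}) gives $O(\ln^2(1/t))$.

\subsection{Closed loop peak}
Let $r=1$, $x(k+1)=2x(k)+B\Lambda u(k)$ and $v=-2x$. Under (\ref{eq:old}), the scalar $G=B\Lambda\theta_v^T$ satisfies $1-G(k)\ge(1-t)^{k+1}$, and $x(k+1)=2(1-G(k))x(k)$. For $k<N=\lfloor1/(4t)\rfloor$, we have $1-G(k)\ge3/4$. Therefore
\[
|x(N)|\ge(3/2)^{\lfloor1/(4t)\rfloor}|x(0)|
\]
for every $\Gamma$. With the allocator of Theorem \ref{thm:loop}, the peak is bounded by a polynomial in $1/t$.

\section{Summary}\label{sec:sum}
For constant effectiveness and unconstrained actuators, a gradient predictor combined with rank-one dilations gives an allocator with any prescribed noise gain $\gamma>1$ and a logarithmic transient cost. For fixed $B$ and $\gamma$, the leading term $\log_\gamma(1/\delta)$ is minimax optimal among causal deterministic allocators over the faults with $\Delta(\Lambda)\ge\delta$. With a stabilizing state feedback, bounded references and square summable noise, the closed loop is bounded and converges to the trajectory obtained under exact allocation.

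\end{document}
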